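# Inference with AI-Generated Covariates: A Short Proof of Asymptotic Normality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Duan and Pelger (2026) show that their AI-Powered Inference (AI-PI) estimator is consistent and asymptotically normal. Their theorem allows for nondifferentiable moment functions, targeted labeling, a vanishing share of labeled units, and spillovers between units. Its proof combines a uniform law of large numbers, a separate consistency theorem, and a bracketing maximal inequality. We give a short proof that uses none of these. It rests on one observation: a Lipschitz function that is large at a point is large on a ball around that point. The linearization error is therefore bounded, at all parameter values at once, by a single weighted integral whose mean is a variance calculation. Consistency, the rate of convergence, and the linear representation follow together. The only limit theorem for sums that we cite is the Lindeberg–Feller theorem. We obtain the result at full strength, and we dispense with moments of order $2+\delta$, a nonsingular limiting covariance, and uniqueness of the sample root.

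**Keywords:** Generated Features, Prediction-Powered Inference, Method of Moments, Asymptotic Normality, Interpolation Inequality

## 1 Introduction

Covariates extracted from text by large language models contain systematic errors, and these errors carry over to estimates that use them. The AI-PI estimator of Duan and Pelger (2026) corrects the moment conditions with human labels on about $n$ of the $N$ sampled units. Their main result, Theorem 2, gives the normal limit of this estimator. Their confidence intervals, model weights, and labeling policy are all derived from it.

The hard part of that theorem is the linearization. The sample moment has to be expanded at an estimated parameter, so a bound that holds uniformly in the parameter is needed. A Taylor expansion is unavailable because the moment function is only Lipschitz. Theorems for a fixed class of functions do not apply directly either, because the inverse propensities diverge when $n/N\to0$.

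The original proof first derives consistency from a uniform law of large numbers. It then bounds the bracketing numbers of a class that changes with $N$ and invokes a maximal inequality whose proof requires chaining (van der Vaart, 1998, Lemma 19.34). A further argument gives the rate, and Lyapunov's condition gives the limit.

We simplify this proof in three ways. First, an elementary lemma, proved in a few lines, replaces both the uniform law of large numbers and the maximal inequality. It involves no covering, union bound, or exponential inequality. Second, the lemma holds on any bounded set, so the estimator need not be localized beforehand. One inequality gives the rate $n^{-1/2}$ directly, for compact parameter spaces and for monotone moments alike, and consistency is a by-product. Third, the rescaled summands have a square-integrable bound that does not depend on $N$. Lindeberg's condition then takes one line and needs only second moments.

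Section 2 explains the idea for a scalar parameter. Section 3 defines the estimator, and Section 4 states the results. Section 5 gives two extensions, and Section 6 concludes. The complete proof of the main theorem is in Appendices A.1–A.4.

### 1.1 Related Literature

The model and the theorem are due to Duan and Pelger (2026). We keep their treatment of the spillovers and their comparison along rays in the monotone case. Both are proved below, and we invoke none of their results. Their estimator belongs to the family of augmented inverse-propensity estimators (Robins, Rotnitzky, and Zhao, 1994). Limit theorems for related prediction-powered estimators are given by Angelopoulos, Duchi, and Zrnic (2023), by Kluger, Lu, Zrnic, Wang, and Bates (2025), and by Kluger and Bates (2026). The last of these treats adaptive sampling by symmetrization and chaining, with propensities bounded away from zero.

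The closest antecedent of our argument is Lemma 3 of Huber (1967). Huber recognized that the linearization error only has to be small relative to $\|\theta-\theta_0\|+n^{-1/2}$, and Pakes and Pollard (1989) use a condition of the same form. Huber verifies it for i.i.d. sums by subdividing concentric cubes into a growing number of cells and applying Chebyshev's inequality in each cell. His lemma also covers discontinuous moment functions, which ours does not. We adopt his normalization and replace the subdivision by one integral.

Bounding a random function by an integral functional is also a classical idea (Garsia, Rodemich, and Rumsey, 1970), and our inequality is a weighted form of an elementary interpolation inequality of Gagliardo–Nirenberg type (Nirenberg, 1959). Equicontinuity criteria based on moments of increments typically need moments of order greater than the dimension of the parameter (Hansen, 1996). Here the pathwise Lipschitz bound and Huber's normalization make two moments sufficient in every dimension. We are not aware of an earlier use of this combination.

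## 2 Illustrative Example

### 2.1 Simple Setup

Let $\theta$ be scalar with true value zero, and let all $n=N$ units be labeled. The moment functions $g_i(\theta)$ are i.i.d. and Lipschitz on $\mathbb R$, with square-integrable Lipschitz constants. Their mean $G(\theta)$ vanishes at zero. Define the error $f$ by

$$\frac1n\sum_{i=1}^n g_i(\theta)=G(\theta)+\frac1n\sum_{i=1}^n g_i(0)+f(\theta).$$

We need $f$ to be negligible at the estimator. Two facts are immediate. The function $f$ has a Lipschitz constant $\Lambda=O_p(1)$, which gives a bound that is uniform but not small. Also $\mathbb E f(t)^2\le Ct^2/n$, which is small but applies only to nonrandom $t$.

### 2.2 Our Solution

The integral $I=\int_{-2}^2 f(t)^2t^{-2}\,dt$ connects the two facts. By the second, $I=O_p(1/n)$. By the first, if $|f(\theta)|=a>0$ for some $|\theta|\le1$, then $|f(t)|\ge a/2$ and $|t|\le2|\theta|$ on an interval of length $a/\Lambda$. Hence $I\ge a^3/(16\Lambda\theta^2)$, and

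$$|f(\theta)|\le O_p(n^{-1/3})\,|\theta|^{2/3}\qquad\text{simultaneously for all }|\theta|\le1.$$

For $|\theta|\ge n^{-1/2}$ the right side is $o_p(|\theta|)$, which is what the rate of convergence requires. For $|\theta|$ of order $n^{-1/2}$ it is $o_p(n^{-1/2})$, which is what the linearization requires. In dimension $d$, the weight $t^{-2}$ becomes $\|t\|^{-d-1}$.

## 3 Main Model and Framework

### 3.1 Problem Setup

Unit $i\le N$ has observed data $Z_i$ and a latent feature $T_i$. For a moment function $g$ with values in $\mathbb R^d$, the target $\theta_0$ is the only zero in $\Theta\subseteq\mathbb R^d$ of

$$G(\theta)=\mathbb E[g(Z_i,T_i;\theta)].$$

Each model–prompt pair $m\le M$ produces a feature $\tilde T_{i,m}=\tilde T^0_{i,m}+u_{i,m,N}$. The first term is specific to unit $i$ and may have arbitrary bias and noise. The spillover $u_{i,m,N}$ may depend on the whole sample.

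The indicator $D_i$ equals one when $T_i$ is labeled. This happens with probability $\pi_i=r_N\rho_N(W_i)\in(0,1]$, where $W_i$ is the labeling information and $r_N=n/N\le1$. Throughout, $n\to\infty$ as $N\to\infty$.

### 3.2 Weighted Debiased Moment Estimator

For fixed $\lambda\in\mathbb R^M$, the AI-PI estimator $\hat\theta$ is a zero of

$$G_{\lambda,\pi}(\theta)=\frac1N\sum_{i=1}^N\left[\frac{D_i}{\pi_i}\,g(Z_i,T_i;\theta)+\Big(1-\frac{D_i}{\pi_i}\Big)\sum_{m=1}^M\lambda_m\,g(Z_i,\tilde T_{i,m};\theta)\right].\tag{1}$$

We write

$$\omega_i=\frac{D_i}{\pi_i}-1,\qquad g_i(\theta)=g(Z_i,T_i;\theta),\qquad e_i(\theta)=g_i(\theta)-\sum_{m=1}^M\lambda_m\,g(Z_i,\tilde T^0_{i,m};\theta),$$

and we define $\tilde e_i(\theta)$ like $e_i(\theta)$, with $\tilde T_{i,m}$ in place of $\tilde T^0_{i,m}$. Then (1) is the average of $g_i(\theta)+\omega_i\tilde e_i(\theta)$. Its counterpart at $\theta_0$ without spillovers is

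$$\bar\psi_N=\frac1N\sum_{i=1}^N\big[g_i(\theta_0)+\omega_ie_i(\theta_0)\big].$$

## 4 Inferential Theory

### 4.1 Assumptions

**Assumption 1** (Sampling and labeling)**.**

1. *The vectors $V_i=(Z_i,T_i,\tilde T^0_{i,1},\dots,\tilde T^0_{i,M},W_i)$ are i.i.d. draws from a fixed distribution.*
2. *All $V_i$ and $\tilde T_{i,m}$ are measurable with respect to a $\sigma$-field $\mathcal Z_N$, given which the $D_i$ are independent Bernoulli$(\pi_i)$ variables.*
3. *There is a constant $\rho_{\min}\in(0,1]$ with $\pi_i\ge\rho_{\min}r_N$ almost surely.*

**Assumption 2** (Moment regularity)**.**

1. *The vectors $g(Z_i,T_i;\theta_0)$ and $g(Z_i,\tilde T^0_{i,m};\theta_0)$ are square integrable.*
2. *$G$ is differentiable at $\theta_0$, and its Jacobian $J$ satisfies $x^\top Jx>0$ for $x\ne0$.*
3. *There are square-integrable $L_\theta(Z_i)$ and $L_T(Z_i)$ such that, for all $\theta,\theta'$ in a neighborhood of $\theta_0$ in $\Theta$,*

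$$\|g(Z_i,t;\theta)-g(Z_i,t;\theta')\|\le L_\theta(Z_i)\|\theta-\theta'\|\quad\text{for }t\in\{T_i,\tilde T^0_{i,1},\dots,\tilde T^0_{i,M}\},$$

$$\|g(Z_i,t;\theta)-g(Z_i,t';\theta)\|\le L_T(Z_i)\|t-t'\|\quad\text{for all }t,t'.$$

**Assumption 3** (Spillovers)**.** $U_N:=\max_{i,m}\|u_{i,m,N}\|=o_p(n^{-1/2})$.

**Assumption 4** (Estimator)**.** *The estimator $\hat\theta\in\Theta$ satisfies $\mathbb P(G_{\lambda,\pi}(\hat\theta)=0)\to1$, and one of the following holds.*

- *(i) $\Theta$ is compact, and Assumption 2.3 holds on all of $\Theta$.*
- *(ii) $\Theta$ is convex, and the event that $(\theta-\theta')^\top\big(G_{\lambda,\pi}(\theta)-G_{\lambda,\pi}(\theta')\big)\ge0$ for all $\theta,\theta'\in\Theta$ has probability tending to one.*

Each of these conditions is imposed by Duan and Pelger (2026), in the same or a stronger form. Our $L_\theta$ is the largest of their $M+1$ envelopes. Assumption 1.1 is the sampling model used in their Appendices A.1 and A.2. Section 5.1 relaxes it so that the labeling information may itself contain spillovers.

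### 4.2 A Uniform Expansion

The following lemma turns pointwise second moments into a uniform bound.

**Lemma 1** (From pointwise to uniform bounds)**.** *Let $f_N:\mathbb R^d\to\mathbb R^q$ be random functions with $f_N(0)=0$ and Lipschitz constants at most $\Lambda_N=O_p(1)$. Suppose that $\mathbb E\|f_N(t)\|^2\le C\|t\|^2/n$ for all $t$ and $N$. Then for every $R<\infty$ there are random variables $\eta_N=o_p(1)$ such that*

$$\|f_N(\theta)\|\le\eta_N\big(\|\theta\|+n^{-1/2}\big)\qquad\text{for all }\|\theta\|\le R.$$

Applying it to the AI-PI moment gives the expansion on which all later results rest.

**Proposition 1** (Uniform expansion)**.** *Suppose Assumptions 1, 2.1, and 3 hold. Let $K\subseteq\Theta$ be a bounded set that contains $\theta_0$ and on which the inequalities of Assumption 2.3 hold. Then $\bar\psi_N=O_p(n^{-1/2})$, and there are $\eta_N=o_p(1)$ such that*

$$\big\|G_{\lambda,\pi}(\theta)-G(\theta)-\bar\psi_N\big\|\le\eta_N\big(\|\theta-\theta_0\|+n^{-1/2}\big)\qquad\text{for all }\theta\in K.\tag{2}$$

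The set $K$ does not shrink with $N$. We can therefore use (2) before knowing that $\hat\theta$ is close to $\theta_0$.

### 4.3 Consistency and Asymptotic Normality

**Theorem 1** (Consistency and linear representation)**.** *Under Assumptions 1–4,*

$$\hat\theta-\theta_0=-J^{-1}\bar\psi_N+o_p(n^{-1/2})=O_p(n^{-1/2}).$$

*In particular, $\hat\theta\xrightarrow{p}\theta_0$.*

**Theorem 2** (Asymptotic normality)**.** *Suppose Assumptions 1–4 hold, $r_N\to r\in[0,1]$, and $\rho_N\to\rho$ pointwise. Then*

$$\sqrt n\,(\hat\theta-\theta_0)\xrightarrow{d}\mathcal N\big(0,\;J^{-1}\Omega_{\lambda,\pi}J^{-\top}\big),$$

*where*

$$\Omega_{\lambda,\pi}=r\operatorname{Var}\big(g_i(\theta_0)\big)+\mathbb E\left[\Big(\frac1{\rho(W_i)}-r\Big)e_i(\theta_0)e_i(\theta_0)^\top\right].\tag{3}$$

*If also $\mathbb E[L_T(Z_i)^2U_N^2]\to0$, then, with $R_\lambda(W_i)=\mathbb E[\tilde e_i(\theta_0)\tilde e_i(\theta_0)^\top\mid W_i]$,*

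$$\Omega_{\lambda,\pi}=r\operatorname{Var}\big(g_i(\theta_0)\big)+\lim_{N\to\infty}\mathbb E\left[\Big(\frac1{\rho(W_i)}-r\Big)R_\lambda(W_i)\right].\tag{4}$$

These statements contain Theorems 1 and 2 of Duan and Pelger (2026). Formula (4) is their covariance (8), read as a limit as their footnote 2 prescribes, and the sequence $\rho_N$ covers their footnote 1. Three of their hypotheses are not needed: finite moments of order $2+\delta$, positive definiteness of $\Omega_{\lambda,\pi}$, and uniqueness of the zero of $G_{\lambda,\pi}$.

## 5 Extensions

The two results in this section are not needed for the main theorem. We do not revisit the theorems of Duan and Pelger (2026) on cross-fitting and on designs estimated from a pilot sample.

### 5.1 Propensities That Depend on the Whole Sample

When propensities are computed from features that contain spillovers, they can be dependent across units. The limit is unchanged if they are close on average to propensities that satisfy Assumption 1.

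**Proposition 2** (Sample-dependent propensities)**.** *In the setting of Theorem 2, draw the labels and form (1) with $\mathcal Z_N$-measurable probabilities $\pi_i'\in[\rho_{\min}r_N,1]$ in place of $\pi_i$, and impose Assumption 4 on this moment. Let $\Delta_i=r_N|1/\pi_i'-1/\pi_i|$. If $N^{-1}\sum_i\Delta_i\xrightarrow{p}0$, the conclusions of Theorem 2 hold.*

For example, the condition holds when $\rho_N=\rho$ is Lipschitz and $\pi_i'=r_N\rho(W_i')$ with $\max_i\|W_i'-W_i\|=o_p(1)$.

**Remark 1** (Some restriction is necessary)**.** Let $T_i$ equal $0$ with probability $1/2$ and $\pm1$ with probability $1/4$ each. Let the outcome $Y_1$ of the first unit be an independent random sign, and set $\tilde T_{i,1}=T_i+Y_1/N$. For $N\ge3$, the variable $W_i=Y_1(2T_i^2-1)$ is a function of $\tilde T_{i,1}$. Take $g=\theta-t$, $\Theta=\mathbb R$, $\lambda=0$, $r=0$, and $\rho(w)=1+w/2$. Given $Y_1$, Theorem 2 applies with variance $1/(2+Y_1)$, so the unconditional limit is a non-normal mixture. Thus $W_i$ cannot simply be omitted from Assumption 1.1.

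### 5.2 Overidentified GMM

The expansion (2) does not require the number of moments to equal $d$. It therefore also gives the limit in Theorem 6 of Duan and Pelger (2026).

**Theorem 3** (Overidentified GMM)**.** *Let $g$ take values in $\mathbb R^q$ with $q\ge d$. Keep the conditions of Theorem 2, but replace Assumptions 2.2 and 4 by the following: condition (i) of Assumption 4 holds, $\theta_0$ is interior to $\Theta$, and $G$ is differentiable at $\theta_0$ with Jacobian $J$ of full column rank. Let $\hat\theta$ minimize $G_{\lambda,\pi}(\theta)^\top\hat A\,G_{\lambda,\pi}(\theta)$ over $\Theta$, where $\hat A$ is symmetric and converges in probability to a positive definite $A$. Then, with $B=(J^\top AJ)^{-1}J^\top A$,*

$$\sqrt n\,(\hat\theta-\theta_0)\xrightarrow{d}\mathcal N\big(0,\;B\,\Omega_{\lambda,\pi}B^\top\big).$$

## 6 Conclusion

The asymptotic normality of the AI-PI estimator does not require empirical process theory. The linearization error has a stochastically bounded Lipschitz constant and a small variance at each point, and one weighted integral turns these two properties into a uniform expansion. Lemma 1 makes no independence assumption, so it applies to any other sampling design for which the two properties can be checked.

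## A Proofs

We translate the parameter so that $\theta_0=0$.

### A.1 Proof of Lemma 1

*Proof.* Let

$$I_N=\int_{\|t\|\le2R}\frac{\|f_N(t)\|^2}{\|t\|^{d+1}}\,dt.$$

By Tonelli's theorem, $\mathbb EI_N\le(C/n)\int_{\|t\|\le2R}\|t\|^{1-d}\,dt=O(1/n)$.

Take any $\|\theta\|\le R$ with $a:=\|f_N(\theta)\|>0$, and consider the ball with center $\theta$ and radius $a/(2\Lambda_N)$. This radius is at most $\|\theta\|/2$, because $f_N(0)=0$. Every $t$ in the ball therefore satisfies $\|t\|\le2\|\theta\|\le 2R$ and $\|f_N(t)\|\ge a/2$. With $v_d$ the volume of the unit ball,

$$I_N\ge v_d\Big(\frac a{2\Lambda_N}\Big)^d\frac{(a/2)^2}{(2\|\theta\|)^{d+1}}.$$

Setting $C_d=2^{2d+3}/v_d$ and rearranging,

$$a^{d+2}\le C_d\Lambda_N^dI_N\|\theta\|^{d+1}\le C_d\Lambda_N^d\sqrt n\,I_N\,\big(\|\theta\|+n^{-1/2}\big)^{d+2}.$$

The claim holds with $\eta_N=(C_d\Lambda_N^d\sqrt n\,I_N)^{1/(d+2)}$, which is $o_p(1)$ since $\sqrt n\,I_N=O_p(n^{-1/2})$. □

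### A.2 Proof of Proposition 1

*Proof. Step 1 (second moments).* Given $\mathcal Z_N$, the $\omega_i$ are independent and centered, with

$$\mathbb E\big[|\omega_i|\mid\mathcal Z_N\big]\le2,\qquad r_N\,\mathbb E\big[\omega_i^2\mid\mathcal Z_N\big]=\frac{r_N}{\pi_i}-r_N\le\frac1{\rho_{\min}}.\tag{5}$$

If $a_i=a(V_i)$ and $b_i=b(V_i)$ are square integrable, the $2N$ vectors $a_i-\mathbb Ea_i$ and $\omega_ib_i$ are thus orthogonal in $L^2$. Hence

$$\mathbb E\Big\|\frac1N\sum_{i=1}^N(a_i-\mathbb Ea_i+\omega_ib_i)\Big\|^2\le\frac1n\Big(\mathbb E\|a_1\|^2+\frac{\mathbb E\|b_1\|^2}{\rho_{\min}}\Big).\tag{6}$$

The choice $a_i=g_i(0)$, $b_i=e_i(0)$ gives $\bar\psi_N=O_p(n^{-1/2})$.

*Step 2 (increments).* Now let $a_i(\theta)=g_i(\theta)-g_i(0)$ and $b_i(\theta)=e_i(\theta)-e_i(0)$. On $K$, both are Lipschitz with constant $L_i=(1+\|\lambda\|_1)L_\theta(Z_i)$. Extend each of their coordinates $\phi$ to $\mathbb R^d$ by the formula of McShane (1934), $t\mapsto\inf_s\{\phi(s)+L_i\|t-s\|\}$, where $s$ ranges over a countable dense subset of $K$. The extension is $L_i$-Lipschitz, equals $\phi$ on $K$, and is measurable in $V_i$. Define

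$$f_N(\theta)=\frac1N\sum_{i=1}^N\big[a_i(\theta)-\mathbb Ea_i(\theta)+\omega_ib_i(\theta)\big],\qquad\theta\in\mathbb R^d.$$

Then $f_N(0)=0$, and (6) gives $\mathbb E\|f_N(\theta)\|^2\le C\|\theta\|^2/n$. Each coordinate of $f_N$ has Lipschitz constant at most $\mathbb EL_1+N^{-1}\sum_i(1+|\omega_i|)L_i$, whose mean is at most $4\,\mathbb EL_1$ by (5). So Lemma 1 applies to $f_N$.

*Step 3 (spillovers).* For $\theta\in K$ we have $\mathbb Ea_i(\theta)=G(\theta)$, and therefore

$$G_{\lambda,\pi}(\theta)-G(\theta)-\bar\psi_N=f_N(\theta)+\frac1N\sum_{i=1}^N\omega_i\big[\tilde e_i(\theta)-e_i(\theta)\big].$$

The last term has norm at most $\|\lambda\|_1U_N\cdot N^{-1}\sum_i|\omega_i|L_T(Z_i)$. This bound does not depend on $\theta$, and it is $o_p(n^{-1/2})$ by (5) and Assumption 3. Adding it to the bound on $f_N$ gives (2). □

### A.3 Proof of Theorem 1

*Proof.* We argue on the events in Assumption 4, whose probabilities tend to one. By Assumption 2.2, there are $c,\varepsilon>0$ such that $\theta^\top G(\theta)\ge c\|\theta\|^2$ on $K_\varepsilon=\{\theta\in\Theta:\|\theta\|\le\varepsilon\}$. Take $\varepsilon$ small enough that Assumption 2.3 holds on $K_\varepsilon$.

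*Step 1 (basic inequality).* In each case of Assumption 4, we choose a set $K$ and a point $\bar\theta\in K$ with

$$c\|\bar\theta\|\le\big\|G(\bar\theta)-G_{\lambda,\pi}(\bar\theta)\big\|.\tag{7}$$

In case (i), take $K=\Theta$ and $\bar\theta=\hat\theta$. The ratio $\|G(\theta)\|/\|\theta\|$ is at least $c$ on $K_\varepsilon\setminus\{0\}$, and it is continuous and positive on the compact set $\{\theta\in\Theta:\|\theta\|\ge\varepsilon\}$. After decreasing $c$, (7) follows from $G_{\lambda,\pi}(\hat\theta)=0$.

In case (ii), take $K=K_\varepsilon$. Set $\bar\theta=\hat\theta$ if $\|\hat\theta\|\le\varepsilon$, and $\bar\theta=\varepsilon\hat\theta/\|\hat\theta\|$ otherwise. Convexity gives $\bar\theta\in K$. Either $\bar\theta$ is the zero $\hat\theta$, or $\hat\theta-\bar\theta$ is a positive multiple of $\bar\theta$ and monotonicity applies. Either way, $\bar\theta^\top G_{\lambda,\pi}(\bar\theta)\le0$. Hence $c\|\bar\theta\|^2\le\bar\theta^\top\big(G(\bar\theta)-G_{\lambda,\pi}(\bar\theta)\big)$, which implies (7).

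*Step 2 (rate and linearization).* By (7) and (2),

$$(c-\eta_N)\|\bar\theta\|\le\|\bar\psi_N\|+\eta_Nn^{-1/2},$$

so $\bar\theta=O_p(n^{-1/2})$. Since $\bar\theta\ne\hat\theta$ forces $\|\bar\theta\|=\varepsilon$, we have $\hat\theta=\bar\theta\in K$ with probability tending to one. Using (2) again, and then differentiability of $G$ at zero,

$$0=G(\hat\theta)+\bar\psi_N+o_p(n^{-1/2})=J\hat\theta+\bar\psi_N+o_p(n^{-1/2}).$$

The matrix $J$ is invertible by Assumption 2.2, and the result follows. □

### A.4 Proof of Theorem 2

*Proof.* By Theorem 1, the normal limit follows once $\sqrt n\,\bar\psi_N\xrightarrow{d}\mathcal N(0,\Omega_{\lambda,\pi})$. We use the Lindeberg–Feller theorem (van der Vaart, 1998, Proposition 2.27) in the following form. Let $\xi_1,\dots,\xi_N$ be i.i.d. centered vectors whose law may depend on $N$. If $N\,\mathbb E[\xi_1\xi_1^\top]\to\Omega$ and $N\,\mathbb E[\|\xi_1\|^2\mathbf 1\{\|\xi_1\|>\epsilon\}]\to0$ for every $\epsilon>0$, then $\sum_i\xi_i\xrightarrow{d}\mathcal N(0,\Omega)$.

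Suppress the argument $\theta_0$ and set $\xi_i=n^{-1/2}r_N(g_i+\omega_ie_i)$. These vectors are i.i.d. and centered by Assumption 1, and they sum to $\sqrt n\,\bar\psi_N$. By (5),

$$N\,\mathbb E\big[\xi_i\xi_i^\top\mid\mathcal Z_N\big]=r_N\,g_ig_i^\top+\Big(\frac1{\rho_N(W_i)}-r_N\Big)e_ie_i^\top.$$

The trace of this matrix is at most $H_i^2$, where $H_i=\|g_i\|+\|e_i\|/\rho_{\min}$ is square integrable and does not depend on $N$. By dominated convergence, the mean of the matrix tends to (3). Moreover, $r_N|\omega_i|\le1/\rho_{\min}$ implies $\|\xi_i\|\le H_i/\sqrt n$. Conditioning on $\mathcal Z_N$ then gives

$$N\,\mathbb E\big[\|\xi_1\|^2\mathbf 1\{\|\xi_1\|>\epsilon\}\big]\le\mathbb E\big[H_1^2\,\mathbf 1\{H_1>\epsilon\sqrt n\}\big]\to0.$$

This proves the normal limit.

Under the additional condition, $\|\tilde e_i-e_i\|\le\|\lambda\|_1L_T(Z_i)U_N\to0$ in $L^2$, so $\tilde e_i\tilde e_i^\top-e_ie_i^\top\to0$ in $L^1$. Since $1/\rho(W_i)-r$ is bounded, (4) follows from (3) by iterated expectations. □

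### A.5 Proof of Proposition 2

*Proof.* Appendices A.2 and A.3 use the labels only through conditional independence, centering, and (5). Theorem 1 therefore holds for the new design, with its own leading term $\bar\psi_N'$.

To find the limit law of $\bar\psi_N'$, we couple the two designs, as Kluger and Bates (2026) do in their setting. Let $\zeta_i$ be i.i.d. uniform on $[0,1]$ and independent of $\mathcal Z_N$, and realize the labels as $D_i=\mathbf 1\{\zeta_i\le\pi_i\}$ and $D_i'=\mathbf 1\{\zeta_i\le\pi_i'\}$. Given $\mathcal Z_N$, the differences $D_i'/\pi_i'-D_i/\pi_i$ are independent and centered, with variances $|1/\pi_i'-1/\pi_i|$. Since $\Delta_i\le1/\rho_{\min}$, for every $\tau>0$,

$$n\,\mathbb E\|\bar\psi_N'-\bar\psi_N\|^2=\frac1N\sum_{i=1}^N\mathbb E\big[\Delta_i\|e_i\|^2\big]\le\tau\,\mathbb E\Big[\frac1N\sum_{i=1}^N\Delta_i\Big]+\frac{\mathbb E\big[\|e_1\|^2\mathbf 1\{\|e_1\|^2>\tau\}\big]}{\rho_{\min}},$$

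where $e_i=e_i(0)$. The first term vanishes as $N\to\infty$ by bounded convergence, and the second vanishes as $\tau\to\infty$. So $\sqrt n\,\bar\psi_N'$ has the limit found in Appendix A.4. □

### A.6 Proof of Theorem 3

*Proof.* Proposition 1 with $K=\Theta$ and the limit of $\sqrt n\,\bar\psi_N$ hold for any $q$, with the same proofs. With probability tending to one, $\|x\|_{\hat A}=(x^\top\hat Ax)^{1/2}$ is a norm within fixed constant factors of $\|x\|$. As in case (i) of Appendix A.3, full column rank and compactness give $\|G(\theta)\|\ge c\|\theta\|$ on $\Theta$. Since $\|G_{\lambda,\pi}(\hat\theta)\|_{\hat A}\le\|G_{\lambda,\pi}(0)\|_{\hat A}=O_p(n^{-1/2})$, the expansion (2) gives $(c-\eta_N)\|\hat\theta\|\le O_p(n^{-1/2})$. Thus $\hat\theta=O_p(n^{-1/2})$.

We finish with the comparison argument of Pakes and Pollard (1989). Let $\ell(\theta)=\bar\psi_N+J\theta$. The minimizer of $\|\ell(\theta)\|_{\hat A}$ over $\mathbb R^d$ is $\theta^*=-(J^\top\hat AJ)^{-1}J^\top\hat A\bar\psi_N$. It is $O_p(n^{-1/2})$, so it lies in $\Theta$ with probability tending to one. By (2) and differentiability of $G$, we have $\|G_{\lambda,\pi}\|_{\hat A}^2=\|\ell\|_{\hat A}^2+o_p(1/n)$ at both $\hat\theta$ and $\theta^*$. The Pythagorean identity and the definition of $\hat\theta$ now give

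$$\|J(\hat\theta-\theta^*)\|_{\hat A}^2=\|\ell(\hat\theta)\|_{\hat A}^2-\|\ell(\theta^*)\|_{\hat A}^2\le o_p(1/n).$$

Hence $\hat\theta=-B\bar\psi_N+o_p(n^{-1/2})$, and the limit follows from Appendix A.4. □
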